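\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{corr}[thm]{Corollary}

\title{A Short Proof of the Universality of Tessellated Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Tessellated Kernels (TK) of Colbert and Peet are defined by integration over a box in $\R^n$ and depend linearly on a positive matrix. The main theorem about them asserts that every positive definite matrix yields a universal kernel. Existing proofs split off an auxiliary kernel, analyze it in one dimension, and then pass to products and sums of kernels. We replace these steps by one identity: by the fundamental theorem of calculus, the hypothesis space contains every polynomial multiple of an explicit weight. Universality then follows from the Weierstrass theorem. The argument also gives the sharp form of the result. A TK kernel is universal on a compact subset of the box exactly when the weight has no zero there. This includes the original statement for $n=1$, and the later version of Talitckii, Colbert and Peet for all $n$. For $n\ge 2$, the original statement, which concerns the whole closed box, is false. The only obstruction is that all hypotheses vanish on certain faces of codimension two.
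\end{abstract}

\section{Introduction}
This paper concerns the approximation power of a class of kernels used in kernel learning. An algorithm of this type searches a convex set of kernels for the one best suited to the data, as in~\citet{lanckriet}. Since the outcome of the search is not known beforehand, one would like every candidate to have a rich hypothesis space. The usual requirement is universality, introduced in~\citet{steinwart} and developed in~\citet{micchelli}. For compact $Y$, let $\mcl C(Y)$ be the space of continuous real functions on $Y$, with the supremum norm $\norm{\cdot}_{\mcl C}$.

\begin{defn}\label{def:universal}
Suppose $k(x,y)=\ip{\Phi(x)}{\Phi(y)}$, where $\Phi$ maps $Y$ into a real Hilbert space $\mcl W$. The \textbf{hypothesis space} of $k$ is
\[
\mcl H:=\{x\mapsto \ip{v}{\Phi(x)}\;:\;v\in\mcl W\}.
\]
We call $k$ \textbf{universal} on $Y$ if $k$ is continuous and $\mcl H$ is dense in $\mcl C(Y)$.
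\end{defn}
The set $\mcl H$ is the reproducing kernel Hilbert space of $k$, and so does not depend on the choice of $\Phi$ \citep[Theorem 4.21]{svm}.

The class of Tessellated Kernels (TK) was proposed in~\citet{colbert}. The main theorem of that paper (in its Section~4.2) states that a TK kernel with a positive definite parameter is universal on its box of integration, $[a,b]$. Continuity is obtained there from a piecewise polynomial expansion. For density, the proof splits off a multiple of the kernel $\prod_i\min\{x_i,y_i\}$, builds triangle and pyramid functions from it, and cites both the density of these functions and a result on sums of kernels. More recently, \citet[Section~6.3 and Appendix~A]{talitckii} proved a version in which the inputs lie in $[a,b]$ and the integral extends over $[a-\delta,b+\delta]$, with $\delta>0$. Their argument has the same outline: an auxiliary kernel is shown to be universal as a product of $n$ universal kernels, and the result on sums is then applied. These are the only proofs known to us.

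\paragraph{A Proof Using Weighted Polynomials} We show directly that $\mcl H$ contains $wp$ for every polynomial $p$, where $w(x)$ is the volume of the support of the feature $\Phi(x)$. To approximate $f$, it then suffices to approximate $f/w$ by a polynomial. This requires no formula for the kernel, no auxiliary kernel, no reduction to one dimension and no result on sums or products. Apart from elementary integration, the one tool is the Weierstrass theorem: polynomials are dense in $\mcl C(Y)$ for every compact $Y\subset\R^n$.

The weight also exposes an error in the original statement. When $n\ge2$, it has zeros on the boundary of the box, and every hypothesis vanishes at these points. Universality on the whole closed box is therefore false in that case. We prove it on every compact subset on which it is true, and we determine exactly which functions can be approximated on the closed box.

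The ingredients are classical. Testing universality on features, rather than on the functions $k(y,\cdot)$, is the approach of~\citet{steinwart} and~\citet{micchelli}. A positive weight times the polynomials is how~\citet{steinwart} treats the Gaussian, and weighted polynomial kernels are studied in~\citet{wang}. Recovering a function from its mixed derivative underlies the standard description of the hypothesis space of the Brownian kernel, as in, e.g.,~\citet{ding}. Our contribution is to combine these ideas for the TK class and to obtain the exact domain of universality.

Section~\ref{sec:formulation} defines the kernels, and Section~\ref{sec:main} proves the theorem. Section~\ref{sec:further}, which is not needed for that proof, treats two variants of the definition and the companion property of pointwise density.

\section{Formulation of the Universality Problem}\label{sec:formulation}
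We first recall the construction of~\citet{colbert}. Inequalities between vectors are read coordinate by coordinate, while $P\ge0$ and $P>0$ mean that the symmetric matrix $P$ is positive semidefinite and positive definite, respectively. Fix $a<b$ in $\R^n$, let $\mcl X=[a,b]$, and let the inputs range over a nonempty compact set $Y\subset\mcl X$.

For an integer $d\ge0$, let $Z_d(z,x)\in\R^q$ list the monomials in $(z,x)$ of degree at most $d$, beginning with the constant $1$. Let $I_+(z)$ equal $1$ if $z\ge0$ and $0$ otherwise. The TK kernel with parameter $P\in\R^{2q\times2q}$, $P\ge0$, is
\begin{equation}\label{eqn:kernel}
k(x,y)=\int_{\mcl X}N(z,x)^TPN(z,y)\,dz,\qquad
N(z,x)=\bmat{Z_d(z,x)I_+(z-x)\\ Z_d(z,x)I_+(x-z)}.
\end{equation}
As functions of $z\in\mcl X$, entries $1$ and $q+1$ of $N(z,x)$ are the indicators of the boxes $[x,b]$ and $[a,x]$. We denote the volumes of these boxes, and their sum, by
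\[
w_b(x):=\prod_{i=1}^n(b_i-x_i),\qquad w_a(x):=\prod_{i=1}^n(x_i-a_i),\qquad w:=w_b+w_a.
\]
The weight $w$ is nonnegative on $\mcl X$, and its zero set is
\[
E:=\{x\in\mcl X\;:\;x_i=a_i\text{ and }x_j=b_j\text{ for some }i\ne j\}.
\]
Thus $E$ is empty if $n=1$, and is a union of faces of codimension two if $n\ge2$.

\section{Universality of the Tessellated Class}\label{sec:main}
We now prove the main theorem, and then use the same argument to describe the hypothesis space on the closed box.

\subsection{TK Kernels Are Universal Where the Weight Is Positive}

\begin{thm}\label{thm:main}
Suppose that $n\ge1$, $d\ge0$, $P>0$, and $k$ is given by Eqn.~\eqref{eqn:kernel}. Then $k$ is universal on the compact set $Y\subset[a,b]$ if and only if $Y\cap E=\emptyset$.
\end{thm}
\begin{proof}
Take $\mcl W=L_2(\mcl X;\R^{2q})$ and $\Phi(x)=P^{1/2}N(\cdot,x)$ in Definition~\ref{def:universal}. Because $P$ is invertible, $u=P^{1/2}v$ ranges over all of $\mcl W$ as $v$ does. Hence $\mcl H$ consists of the functions
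\begin{equation}\label{eqn:H}
f_u(x)=\int_{\mcl X}u(z)^TN(z,x)\,dz,\qquad u\in\mcl W.
\end{equation}
The function $N$ is bounded, and $N(z,\cdot)$ is continuous at $x$ for all $z$ outside the null set $\bigcup_i\{z:z_i=x_i\}$. By dominated convergence, $k$ and every $f_u$ are continuous.

Let $p$ be a polynomial and let $D=\partial_1\cdots\partial_n$. The product $w_bp$ vanishes whenever some $z_i=b_i$, and $w_ap$ vanishes whenever some $z_i=a_i$. The fundamental theorem of calculus, applied in each variable, therefore gives
\begin{equation}\label{eqn:key}
w(x)p(x)=\int_{[x,b]}(-1)^nD(w_bp)(z)\,dz+\int_{[a,x]}D(w_ap)(z)\,dz.
\end{equation}
The right side is $f_u(x)$, where $u$ has the two integrands in entries $1$ and $q+1$ and zeros elsewhere. Thus $wp\in\mcl H$.

If $Y\cap E=\emptyset$ and $f\in\mcl C(Y)$, then $f/w\in\mcl C(Y)$, and by the Weierstrass theorem we can make
\[
\norm{f-wp}_{\mcl C}\le\norm{w}_{\mcl C}\,\norm{f/w-p}_{\mcl C}
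\]
as small as we wish. Conversely, if $x\in Y\cap E$, then $N(\cdot,x)=0$ almost everywhere. Every $f_u$ then vanishes at $x$, so the constant $1$ cannot be approximated.
\end{proof}

For $n=1$, the theorem gives universality on all of $[a,b]$, as stated in~\citet{colbert}. For every $n$, it gives universality on any compact subset of the interior of the box. This is the setting of the theorem in~\citet{talitckii}, and also of the SDP experiments in~\citet{colbert}, where the box of integration is slightly larger than the range of the data.

For $n\ge2$, no TK kernel is universal on all of $[a,b]$. For example, if $\mcl X=[0,1]^2$, $d=0$ and $P=I$, then
\[
k(x,y)=\prod_{i=1}^2\bigl(1-\max\{x_i,y_i\}\bigr)+\prod_{i=1}^2\min\{x_i,y_i\},
\]
which is zero for every $y$ when $x=(0,1)$. The step that fails in the original proof is the universality of $\prod_i\min\{x_i,y_i\}$ on $[0,1]^n$, since this kernel vanishes whenever some $x_i=0$.

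\subsection{Zeros of the Weight Are the Only Obstruction}
The next result shows that nothing else is lost on the closed box. It also confirms the $L_2$ form of universality stated in the conclusion of~\citet{colbert}.

\begin{corr}\label{corr:closure}
Suppose that $P>0$ and $Y\subset\mcl X$ is compact. Then the closure of $\mcl H$ in $\mcl C(Y)$ is the set of $f\in\mcl C(Y)$ which vanish on $Y\cap E$. If $Y=\mcl X$, then $\mcl H$ is dense in $L_2(\mcl X)$.
\end{corr}
\begin{proof}
We have seen that every element of $\mcl H$ vanishes on $Y\cap E$. Conversely, let $f\in\mcl C(Y)$ vanish there and let $\epsilon>0$. The compact set $\{x\in Y:|f(x)|\ge\epsilon\}$ misses $E$, so $w\ge\eta$ on this set for some $\eta>0$. Put $g=f/\max\{w,\eta\}\in\mcl C(Y)$. Then $wg=f$ where $|f|\ge\epsilon$, and $|f-wg|\le|f|<\epsilon$ elsewhere. Approximating $g$ by a polynomial $p$ gives $wp\in\mcl H$ with $\norm{f-wp}_{\mcl C}<2\epsilon$. The last claim holds because continuous functions vanishing on the boundary of $\mcl X$ are dense in $L_2(\mcl X)$.
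\end{proof}

\section{Further Properties of the Tessellated Class}\label{sec:further}
We next check that the proof applies to the closed formulas given for TK kernels, and we show how to modify the definition so that universality holds on the whole box. We end with pointwise density.

\subsection{The Closed-Form Kernels Admit the Same Proof}
The formulas in Sections~3.3 and~5 of~\citet{colbert} take the second block of $N$ to be supported on the complement of $[x,b]$. That is, they correspond to
\[
\tilde N(z,x)=\bmat{Z_d(z,x)I_+(z-x)\\ Z_d(z,x)\bigl(1-I_+(z-x)\bigr)},
\]
which agrees with $N$ almost everywhere only if $n=1$. The role of $E$ is now played by the union of the upper faces, $F:=\{x\in\mcl X:w_b(x)=0\}$.

\begin{prop}\label{prop:closedform}
Suppose that $P>0$ and $k$ is given by Eqn.~\eqref{eqn:kernel} with $\tilde N$ in place of $N$. Then $k$ is continuous, and the closure of $\mcl H$ is the set of $f\in\mcl C(Y)$ which agree on $Y\cap F$ with a polynomial of degree at most $d$.
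\end{prop}
\begin{proof}
Continuity and Eqn.~\eqref{eqn:H}, with $\tilde N$ in place of $N$, follow as before. Writing the two blocks of $u$ as $u_1+u_2$ and $u_2$, we find that $\mcl H$ consists of the functions
\[
\int_{[x,b]}u_1(z)^TZ_d(z,x)\,dz+\int_{\mcl X}u_2(z)^TZ_d(z,x)\,dz,\qquad u_1,u_2\in L_2(\mcl X;\R^q).
\]
The second term is a polynomial of degree at most $d$, and constant $u_2$ produce all such polynomials. The first term vanishes on $F$ and, as in Eqn.~\eqref{eqn:key}, can equal $w_bp$ for any polynomial $p$. By the proof of Corollary~\ref{corr:closure} with $w_b$ in place of $w$, these first terms approximate every $f\in\mcl C(Y)$ which vanishes on $Y\cap F$. Hence $\mcl H$ is a dense subset of the stated set. That set is closed because the polynomials of degree at most $d$, restricted to $Y\cap F$, form a finite-dimensional space.
\end{proof}

In particular, this kernel is universal whenever $Y\cap F$ has at most one point, which again covers $n=1$ and all compact subsets of the interior. For $n\ge2$ it is not universal on $[a,b]$, since $\mcl C(F)$ is infinite-dimensional. The original statement thus needs correction under either reading of the definition.

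\subsection{Using All Orthants Gives Universality on the Closed Box}
For a vertex $c$ of $\mcl X$, let $B_c(x)$ be the box with opposite corners $x$ and $c$, and let $N_c(z,x)$ equal $Z_d(z,x)$ for $z\in B_c(x)$ and $0$ otherwise. Eqn.~\eqref{eqn:kernel} uses only the blocks $N_b$ and $N_a$.

\begin{prop}
Suppose that $N$ in Eqn.~\eqref{eqn:kernel} is replaced by the stack of all $2^n$ blocks $N_c$, and that $P>0$ has the corresponding size. Then $k$ is universal on $[a,b]$.
\end{prop}
\begin{proof}
Continuity and Eqn.~\eqref{eqn:H} are unchanged. On $\mcl X$, the volume $w_c(x)=\prod_i|x_i-c_i|$ of $B_c(x)$ is a polynomial. As in Eqn.~\eqref{eqn:key}, $w_c(x)p(x)=\pm\int_{B_c(x)}D(w_cp)\,dz$ with a sign depending only on $c$, so $w_cp\in\mcl H$ for every polynomial $p$. Since $\sum_cw_c=\prod_i(b_i-a_i)$ is a nonzero constant, $\mcl H$ contains all polynomials.
\end{proof}

No block can be omitted. At the vertex opposite to $c$, every box other than $B_c$ has volume zero.

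\subsection{Universal TK Kernels Approximate Every Kernel Matrix}
\citet{colbert} obtain pointwise density by interpolating with polynomial kernels and embedding these in the TK class. The embedding uses the closed formulas, and is valid for $\tilde N$. It fails for $N$ when $n\ge2$, since the kernel $k=1$ does not vanish on $E$. Their interpolation idea still applies if the data avoid the upper faces.

\begin{prop}
Suppose that $x^1,\dots,x^m\in\mcl X\setminus F$ are distinct, $K^*\ge0$ is an $m\times m$ matrix, and $\epsilon>0$. Then there exist $d$ and $P>0$ for which the kernel in Eqn.~\eqref{eqn:kernel} satisfies $|k(x^i,x^j)-K^*_{ij}|\le\epsilon$ for all $i,j$.
\end{prop}
\begin{proof}
Let $L(x)\in\R^m$ have the polynomial entries $L_i(x)=\prod_{j\ne i}\norm{x-x^j}_2^2/\norm{x^i-x^j}_2^2$, so that $L(x^i)$ is the $i$th coordinate vector. For an integer $s\ge1$, choose $d$ and a matrix $Q$ with $QZ_d(z,x)=w_a(z)^sL(x)$. Let $P\ge0$ have upper left block $Q^TK^*Q/\int_{\mcl X}w_a^{2s}\,dz$ and zeros elsewhere. Integrating one coordinate at a time yields
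\[
k(x^i,x^j)=K^*_{ij}\prod_{l=1}^n\left(1-\left(\frac{\max\{x^i_l,x^j_l\}-a_l}{b_l-a_l}\right)^{2s+1}\right).
\]
Each fraction lies in $[0,1)$, so all errors are below $\epsilon/2$ for large $s$. Fix such an $s$. Since $k$ is linear in $P$, adding a small positive multiple of the identity makes $P>0$ and keeps the errors below $\epsilon$.
\end{proof}

\section{Conclusion}
We have derived the universality of TK kernels from Eqn.~\eqref{eqn:key} and the Weierstrass theorem. The matrix $P$ enters only through its invertibility, and the monomial basis only through its constant term, so one argument serves for every dimension and degree. The same argument shows that the kernel is universal precisely on the compact sets which avoid $E$. Taking the box of integration slightly larger than the input domain therefore secures both universality and pointwise density.

\end{document}
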